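# Asymptotic Normality of the Fixed Mini-Batch Gradient Descent Estimator under Convex Losses in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed mini-batch gradient descent (FMGD) cycles through one partition of $N$ observations into $M$ mini-batches of size $n$. Qi, Wang and Wang (2023) proved that its limit under a constant learning rate $\alpha$ is asymptotically normal for least squares with a fixed dimension $p$, and they expanded the variance to order $\alpha^2$. We derive the exact limit law for a class of smooth, strictly convex regression losses that includes common robust losses. The predictors are Gaussian, $p$ may be proportional to $N$, and any batch size $1\le n\le N$ is allowed. The variance is determined by two scalar equations, which we prove have a unique solution. Averaging the iterates over one epoch attains the efficiency of the global estimator whenever $\alpha p/n\to0$. In that regime a single iterate does so only if $\alpha N/n\to0$. For a non-quadratic loss, the epoch average can even have an arbitrarily smaller variance than the global estimator.

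**Keywords:** Asymptotic normality; Epoch averaging; Fixed mini-batch; High-dimensional regression; M-estimation.

## 1. INTRODUCTION

Large regression models are usually fitted by gradient methods that read a small part of the data at a time. A convenient way to do so is to split the sample once into $M$ mini-batches and visit them in the same order in every epoch. This is fixed mini-batch gradient descent (FMGD), also called the incremental or shuffle-once gradient method. With a constant learning rate $\alpha$, it does not converge to the minimizer of the whole sample loss. It converges to a cycle of $M$ points, and statistical inference must be based on the distribution of that cycle.

Qi, Wang and Wang (2023) studied this distribution for least squares with a fixed dimension $p$. Let $\Sigma$ be the covariance matrix of the predictors and $\sigma^2$ the noise variance. Their Theorem 2 states that each point of the cycle is asymptotically normal, with covariance $\sigma^2/N$ times
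$$\Sigma^{-1}+\frac{\alpha^2(M^2-1)}{12}\Sigma+o(\alpha^2).\tag{1.1}$$
For other losses they bounded the numerical error, assuming that every mini-batch loss is strongly convex, but gave no limit law at a constant learning rate. They left a diverging $p$ as an open problem.

Related work falls into three groups. The first extends the linear system analysis to momentum and to buffered mini-batches (Gao et al., 2023; Qi, Huang et al., 2023). The second studies stationary behavior under random reshuffling with the data held fixed, so that the randomness comes from the algorithm (Ying et al., 2018; Emmanouilidis et al., 2026). The third describes training trajectories in high dimensions. For the squared loss, Lok et al. (2024) analyze the mean iterate under reshuffling, De Sa et al. (2026) obtain exact shuffle-once loss curves for noiseless isotropic data, and Yang et al. (2026) develop a mean-field theory for a fixed order. Fan and Wang (2026) treat the dynamics of multi-pass stochastic gradient descent in multi-index models. To our knowledge, these works do not give the sampling distribution of the FMGD limit under a non-quadratic loss.

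For the global minimizer, high-dimensional theory is well developed (El Karoui et al., 2013; Donoho and Montanari, 2016; Bellec et al., 2022). It does not apply here, because the FMGD cycle is not defined by a minimization. It solves $Mp$ nonlinear equations whose Jacobian is in general neither symmetric nor positive definite, and $Mp$ can be of order $N^2$. We control the inverse of this Jacobian by an energy identity for the cycle. This is combined with the triangular representation familiar from Kaczmarz methods (Oswald and Zhou, 2015). We then use the second-order Stein method of Bellec and Zhang (2021, 2023), and our treatment of a single residual follows Bellec and Shen (2022).

We make three contributions. First, we prove that FMGD converges linearly even when every mini-batch Hessian is singular. Second, we replace (1.1) by an exact limit law that covers non-quadratic losses, $p$ proportional to $N$, and all batch sizes, and we give a studentized version. Third, we compare the efficiency of FMGD with that of the global estimator. Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 works through two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

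## 2. FIXED MINI-BATCH GRADIENT DESCENT

### 2.1. A Regression Setup with a Convex Loss

We observe independent pairs $(X_i,Y_i)$ with $Y_i=X_i^\top\theta+\varepsilon_i$ and $\theta\in\mathbb R^p$, for $1\le i\le N$. Write $\mathbb X$ for the $N\times p$ design matrix and $\mathcal E$ for the noise vector. For a loss $\rho$ with score $\psi=\rho'$, the global estimator minimizes $\sum_i\rho(Y_i-X_i^\top\theta)$ over $\theta$.

The loss, the law of the noise and a constant $K>1$ are fixed. All other quantities may depend on $N$.

**(C1)** The score $\psi$ is twice continuously differentiable, with $\psi(0)=0$, $0<\psi'\le1$ and $|\psi''|\le K$.

**(C2)** We have $X_i\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $K\ge\lambda_1\ge\dots\ge\lambda_p\ge1/K$, and $p/N\le1-1/K$. The $\varepsilon_i$ are identically distributed and independent of $\mathbb X$, with mean 0 and variance $\sigma^2\in(0,\infty)$.

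The bound $\psi'\le1$ is a normalization, and strong convexity is not required. Thus (C1) covers the squared loss, the pseudo-Huber loss $\sqrt{1+x^2}$ and the loss $\log\cosh x$.

### 2.2. The Algorithm and Its Learning Rate

Let $N=nM$. Partition the sample, independently of the data, into sets $\mathbb S^{(1)},\dots,\mathbb S^{(M)}$ of size $n$. In epoch $t$, FMGD computes
$$\widehat\theta^{(t,m)}=\widehat\theta^{(t,m-1)}+\frac{\alpha}{n}\sum_{i\in\mathbb S^{(m)}}X_i\,\psi\big(Y_i-X_i^\top\widehat\theta^{(t,m-1)}\big),\qquad1\le m\le M.\tag{2.1}$$
Here $\widehat\theta^{(1,0)}=\widehat\theta_{\rm init}$ and $\widehat\theta^{(t+1,0)}=\widehat\theta^{(t,M)}$. We impose the following condition on the learning rate.

**(C3)** We have $\alpha>0$, $\ \alpha\big\{\sqrt{\lambda_1}+\sqrt{\operatorname{tr}(\Sigma)/n}\big\}^2\le2-1/K$, and $\alpha M\le K$.

When $p/n\to0$, the main inequality reduces to the range $\alpha<2/\lambda_1$ of Qi, Wang and Wang (2023). After enlarging $K$, it also implies $\alpha M\le K$ if $M$ is bounded or if $p$ is proportional to $N$.

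## 3. THEORETICAL PROPERTIES

### 3.1. The Stable Solution and Numerical Convergence

A stable solution is a cycle that (2.1) leaves unchanged. With $\widehat\theta^{(0)}=\widehat\theta^{(M)}$, it satisfies
$$\widehat\theta^{(m)}=\widehat\theta^{(m-1)}+\frac\alpha n\sum_{i\in\mathbb S^{(m)}}X_i\psi(r_i),\qquad r_i=Y_i-X_i^\top\widehat\theta^{(m-1)}\ \text{ for } i\in\mathbb S^{(m)}.\tag{3.1}$$

**Theorem 1 (Numerical Convergence).** *Assume (C1)–(C3). With probability tending to one, (3.1) has exactly one solution, and the following holds. For every $R>0$, every initial value with $\|\widehat\theta_{\rm init}-\theta\|\le R$, and all $t$ and $m$,*
$$\big\|\widehat\theta^{(t,m)}-\widehat\theta^{(m)}\big\|\le\exp\{-c_R\,\alpha M(t-1)\}\,\big\|\widehat\theta_{\rm init}-\widehat\theta^{(M)}\big\|.$$
*The constant $c_R>0$ depends only on $R$, $K$, the loss and the noise law.*

Appendix A.2 contains the proof. From a bounded initial error, $O\{\log N/(\alpha M)\}$ epochs make the numerical error $o(N^{-1/2})$. The limit law below then applies to the computed iterates as well.

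### 3.2. Asymptotic Distribution

For nonrandom weights $w_m\ge0$ with sum one, put $\widehat\theta_w=\sum_mw_m\widehat\theta^{(m)}$. A point mass gives the FMGD estimator $\widehat\theta^{(m)}$. Equal weights give the epoch average $\bar\theta$, a cyclic version of the average of Polyak and Juditsky (1992).

We first describe the effect of cycling. Let $\omega$ range over the $M$th roots of unity, and let $\widehat w(\omega)=\sum_mw_m\omega^m$. For $0<\beta<2/\lambda_1$, put $\Delta=I-\beta\Sigma$ and
$$V_w(\beta)=\sum_\omega|\widehat w(\omega)|^2\,\beta^2\Sigma\,\big(\beta^2\Sigma^2+|\omega-1|^2\Delta\big)^{-1}.\tag{3.2}$$
The matrix being inverted has eigenvalues $|\omega-1+\beta\lambda_j|^2$. For equal weights, $V_w(\beta)=\Sigma^{-1}$. For a point mass, summing a geometric series shows that $V_w(\beta)$ equals
$$V(\beta)=M\beta\,(I+\Delta)^{-1}(I+\Delta^M)(I-\Delta^M)^{-1}.\tag{3.3}$$
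We also need two effective dimensions,
$$\begin{aligned}d_1(\beta)&=\sum_{j,\omega}\frac{\beta\lambda_j}{\omega-1+\beta\lambda_j}=M\beta\operatorname{tr}\{\Sigma\Delta^{M-1}(I-\Delta^M)^{-1}\},\\ d_2(\beta)&=\sum_{j,\omega}\Big|\frac{\beta\lambda_j}{\omega-1+\beta\lambda_j}\Big|^2=\operatorname{tr}\{\Sigma V(\beta)\}.\end{aligned}\tag{3.4}$$

We next describe the effect of the loss. For $\delta>-1$, define $\Psi_\delta(x)=\psi(r)$, where $r$ is the unique root of $r+\delta\psi(r)=x$. Its derivative is $\psi'(r)/\{1+\delta\psi'(r)\}$, which lies in $(0,1/(1+\delta)]$. Let $\zeta\sim N(0,1)$ be independent of $\varepsilon_1$. For $s\ge0$, put
$$\tau=E\Psi_\delta'(\varepsilon_1+s\zeta),\qquad\nu=E\Psi_\delta^2(\varepsilon_1+s\zeta),\qquad\kappa=\nu/\tau^2,\qquad\beta=\alpha\tau.$$
These are positive continuous functions of $(\delta,s)$. Call a pair $(\delta,s)$ *admissible* if $\beta\lambda_1<2$, and consider the equations
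$$\delta\tau=\frac{d_1(\beta)}N,\qquad s^2=\kappa\,\frac{d_2(\beta)}N.\tag{3.5}$$

**Proposition 1.** *Under (C1)–(C3), the system (3.5) has exactly one admissible solution. It lies in a compact set $\mathcal K\subset(-1,\infty)\times[0,\infty)$ and satisfies $\beta\lambda_1\le2-c$. Both $\mathcal K$ and $c>0$ depend only on $K$, the loss and the noise law.*

**Theorem 2 (Asymptotic Normality).** *Assume (C1)–(C3), and let $(\delta,s)$ be the solution in Proposition 1. For any nonrandom unit vectors $u\in\mathbb R^p$ and any weights $w$, as $N\to\infty$,*
$$\frac{\sqrt N\,u^\top(\widehat\theta_w-\theta)}{\{\kappa\,u^\top V_w(\beta)u\}^{1/2}}\to_dN(0,1).\tag{3.6}$$
*Moreover, $\|\Sigma^{1/2}(\widehat\theta^{(m)}-\theta)\|-s\to_p0$. With $\widehat\nu=N^{-1}\sum_i\psi^2(r_i)$ and $\widehat\tau=N^{-1}\sum_i\partial\psi(r_i)/\partial Y_i$, we also have*
$$\frac{\widehat\tau\,u^\top(\bar\theta-\theta)}{\{\widehat\nu\,(1-p/N)\,u^\top(\mathbb X^\top\mathbb X)^{-1}u\}^{1/2}}\to_dN(0,1).\tag{3.7}$$

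Both results are proved in Appendices A.3–A.5. The derivative in $\widehat\tau$ includes the dependence of the stable solution on $Y_i$, and a formula for it is given in Appendix A.4. Hence (3.7) yields confidence intervals without knowledge of $\Sigma$ or of the noise law.

Two special cases connect Theorem 2 with earlier work. First, suppose $p/N\to0$. Then $\delta$ and $s$ tend to zero, so $\tau\to E\psi'(\varepsilon_1)$ and $\nu\to E\psi^2(\varepsilon_1)$. For the squared loss, the asymptotic covariance of $\widehat\theta^{(m)}$ becomes $\sigma^2V(\alpha)/N$. Since $\sum_{\omega\ne1}|\omega-1|^{-2}=(M^2-1)/12$, expanding (3.2) in $\alpha$ gives (1.1).

Second, suppose $M=1$. Then the stable solution is the global estimator and $d_1=d_2=p$. The system (3.5) becomes that of El Karoui et al. (2013) and Donoho and Montanari (2016), whose solvability was studied by Bellec and Koriyama (2023). Fixed mini-batches thus replace $p$ in that system by two different effective dimensions, both evaluated at an effective learning rate $\beta$.

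Gaussian predictors are not needed when $p$, $M$ and $\alpha<2/\lambda_1$ are all fixed. In that case, (3.1) sets to zero an average of $n$ independent and identically distributed smooth estimating functions on $\mathbb R^{Mp}$, whose expected Jacobian is invertible. For any centered sub-Gaussian design, the sandwich formula (van der Vaart, 1998, Theorems 5.41 and 5.42) then gives (3.6) for the consistent root, with $\delta=s=0$.

### 3.3. Statistical Efficiency

Let $\kappa_0$ be the value of $\kappa$ for $M=1$, which does not depend on the learning rate. The asymptotic variance of $u^\top\widehat\theta_w$ relative to that of the global estimator is
$$\mathrm{RV}=\frac{\kappa\,u^\top V_w(\beta)u}{\kappa_0\,u^\top\Sigma^{-1}u}.$$
We call $\widehat\theta_w$ *efficient* if $\mathrm{RV}\to1$.

**Theorem 3 (Statistical Efficiency).** *Assume (C1)–(C3) and $M\ge2$.*

1. *Equal weights are the unique minimizer of $\mathrm{RV}$.*
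2. *Suppose $\alpha p/n\to0$. Then $\bar\theta$ is efficient, while $\widehat\theta^{(m)}$ is efficient if and only if $\alpha M\to0$.*
3. *For the squared loss, $\mathrm{RV}\ge1$, and $\bar\theta$ is efficient if and only if $\alpha p/n\to0$.*
4. *For $\rho=\log\cosh$ and any $\eta>0$, there is a sequence of problems with $p/N$ constant in which $\bar\theta$ has $\mathrm{RV}<\eta$ for all large $N$.*

The proof is in Appendix A.6. Qi, Wang and Wang (2023) observed that efficiency requires a small learning rate, which slows numerical convergence. Part 2 shows that averaging removes this conflict. If $M$ and $\alpha$ are fixed and $p=o(N)$, the average over the last of $O(\log N)$ epochs is efficient, and no learning rate schedule is needed. Parts 3 and 4 show that in high dimensions the conclusions for least squares do not carry over to other losses.

## 4. WORKED EXAMPLES

The following examples evaluate the theory. They are not simulations.

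**Case 1 (Squared Loss).** Here $\tau=1/(1+\delta)$ and $\kappa=\sigma^2+s^2$, so (3.5) reads
$$\beta/\alpha=1-d_1(\beta)/N,\qquad\kappa=\sigma^2/\{1-d_2(\beta)/N\}.\tag{4.1}$$
Take $\Sigma=I$, $\sigma=1$, $M=2$, $p/N=1/8$ and $\alpha=32/45$. Then $\beta=2/3$, $d_1=p/2$ and $d_2=5p/4$. The asymptotic variances, multiplied by $N$, are $8/7\approx1.14$ for the global estimator, $32/27\approx1.19$ for $\bar\theta$, and $40/27\approx1.48$ for $\widehat\theta^{(m)}$. The two leading terms of (1.1) give only $1.13$ for the last quantity.

**Case 2 (A Robust Loss).** Take $\rho=\log\cosh$, $\Sigma=I$, $n=1$ and $\alpha=1/p$. Let $\varepsilon_i=\pm A$ with equal probabilities, where $A\ge2$. Appendix A.6 shows that $\kappa\le4096A^4$ when $p/N\le10^{-4}$ and $N$ is large. In contrast, $\kappa_0\to\sinh^2\!A\cosh^2\!A$ as $p/N\to0$.

The loss is poorly matched to this noise, because it is almost linear at $\pm A$. The fluctuation of the iterates smooths the loss and restores curvature. The view of gradient noise as smoothing appears in Kleinberg et al. (2018). Here its statistical effect is determined by (3.5).

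## 5. CONCLUDING REMARKS

We have determined the limit law of the FMGD estimator, and of every weighted average of its cycle, for smooth convex regression losses. The result allows any batch size and a dimension proportional to the sample size.

Several questions remain open. Our proof for diverging $p$ or $M$ uses Gaussian predictors, and we do not claim universality. Condition (C3) excludes $\alpha M\to\infty$, and it need not describe the whole region of convergence. Finally, nonsmooth losses and generalized linear models such as logistic regression are not covered.

## APPENDIX

The constants $c,C>0$ depend only on $K$, the loss and the noise law, and $N$ is taken large. Put $\gamma=\alpha/n$, so that $\gamma N=\alpha M\le K$. Let $m(i)$ be the mini-batch containing $i$, and let $\mathbb X_m$ be the design matrix of mini-batch $m$. Define
$$Z=\operatorname{diag}(\mathbb X_1,\dots,\mathbb X_M)\in\mathbb R^{N\times Mp},\qquad L_{ij}=X_i^\top X_j\,1\{m(j)<m(i)\}.$$
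For a set $I$ of observations, $\mathbb X_I$ denotes the corresponding rows. The symbols $O_k$ and $o_k$ denote bounds in $L^k$. They are uniform over indices, weights, and the bounded nonrandom vectors and matrices involved.

### A.1. Bounds on the Design

By (C3), there is a constant $c_0>0$ such that
$$a_1=(\alpha\lambda_1/2)^{1/2}\quad\text{and}\quad a_2=\{\gamma\operatorname{tr}(\Sigma)/2\}^{1/2}+c_0\quad\text{satisfy}\quad a_1+a_2\le1-c_0.$$

**Lemma 1.** *Let $X_0\sim N(0,\Sigma)$ be independent of the data. There is a constant $c_1>0$ such that the following hold with probability at least $1-e^{-cN}$. For all $m$, $y_0\in\mathbb R$ and $y\in\mathbb R^n$,*
$$\sqrt{\gamma/2}\,\|y_0X_0+\mathbb X_m^\top y\|\le a_1\|y\|+a_2(y_0^2+\|y\|^2)^{1/2}.\tag{A.1}$$
*For all $I$ with $|I|\ge(1-c_1)N$,*
$$\gamma\|Z\|^2\le2-c,\qquad\|\mathbb X\|\le C\sqrt N,\qquad\|L\|\le CN,\qquad s_{\min}(\mathbb X_I)\ge c\sqrt N.\tag{A.2}$$

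*Proof.* Suppose $W$ has independent $N(0,\Sigma)$ rows, $T$ is a symmetric subset of the unit ball, and $g$ is standard normal. The Chevet–Gordon inequality (Gordon, 1985) states that
$$E\sup_{x\in T}\|W^\top x\|\le\sqrt{\lambda_1}\,E\sup_{x\in T}g^\top x+\sqrt{\operatorname{tr}\Sigma}.$$
Apply it to $T=\{(y_0,y):y_0^2+\|y\|^2\le1,\ \|y\|\le t\}$, for which $E\sup_Tg^\top x\le1+t\sqrt n$. After multiplication by $\sqrt{\gamma/2}$, the supremum on the left is a $CN^{-1/2}$-Lipschitz function of standard normal variables. Gaussian concentration and a union bound over $m$ and a grid of $t\in[0,1]$ with mesh $c_0/4$ give (A.1). Setting $y_0=0$ bounds $\|Z\|$.

The singular values of a $k\times p$ standard Gaussian matrix with $k\ge p$ lie within $\sqrt p+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). This bounds $\|\mathbb X\|$. It also bounds $s_{\min}(\mathbb X_I)$ by a union bound over $I$, if $c_1$ is small enough.

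For unit vectors $x,y\in\mathbb R^N$, write $x^\top Ly=\sum_ix_iX_i^\top\xi_i$, where $\xi_i=\sum_{m(j)<m(i)}y_jX_j$. We have $\|\xi_i\|\le\|\mathbb X\|$. Replacing $\xi_i$ by $\xi_i1\{\|\xi_i\|\le C\sqrt N\}$ therefore changes nothing when $\|\mathbb X\|\le C\sqrt N$. The modified sum is a martingale with conditionally Gaussian increments and total conditional variance at most $C'N$. It exceeds $tN$ with probability at most $e^{-ct^2N}$. A union bound over two $1/4$-nets of size $9^N$, with $t$ a large constant, gives $\|L\|\le2tN$. ∎

### A.2. Proof of Theorem 1

Assume (A.2) and $\|\mathcal E\|\le3\sigma\sqrt N$. These hold with probability tending to one, and the rest of the argument is deterministic.

Within an epoch, let $e_m$ be the estimation error before update $m$. Let $r$ be the vector of residuals used in that epoch, and let $v=\psi(r)$. Then
$$r=\mathcal E-\mathbb Xe_1-\gamma Lv.\tag{A.3}$$
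By (C1), $\|v\|^2\le v^\top r$. Expanding the squared norm at each update gives
$$\|e_{M+1}\|^2-\|e_1\|^2=2\gamma v^\top(\mathcal E-r)+\gamma^2\|Z^\top v\|^2\le c\gamma\,(C_1N-v^\top r)\tag{A.4}$$
for a constant $C_1$.

Suppose $v^\top r\le C_1N$. Then $\|v\|\le C\sqrt N$. Since $x\psi(x)\to\infty$ as $|x|\to\infty$, we also have $|r_i|\le C$ on a set $I$ of size at least $(1-c_1)N$. Restricting (A.3) to $I$ yields $\|e_1\|\le C$, and then (A.4) yields $\|e_{M+1}\|\le R_0$ for a constant $R_0$. If instead $v^\top r>C_1N$, then $\|e_{M+1}\|<\|e_1\|$.

Hence the epoch map preserves every centered ball of radius $R\ge R_0$, and all its fixed points lie in the ball of radius $R_0$. If $\|e_1\|\le R$, then (A.4) gives $\gamma\|v\|^2\le C_R$, and (A.3) gives $\|r\|\le C_R\sqrt N$.

Now compare two epochs started in this ball. Let $x_m$ be the difference of their errors, and let $q=(\mathbb X_mx_m)_m\in\mathbb R^N$. Let $D$ be the diagonal matrix of secant slopes of $\psi$ between the two sets of residuals. Its entries lie in $(0,1]$. Since both residual vectors have norm at most $C_R\sqrt N$, at least $(1-c_1)N$ entries exceed some $c_R>0$. Therefore
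$$\|D^{1/2}\mathbb Xy\|\ge c_R\sqrt N\|y\|\quad\text{for all }y\in\mathbb R^p.\tag{A.5}$$
As $\mathbb Xx_1=q+\gamma LDq$, it follows that $\|D^{1/2}q\|\ge c_R\sqrt N\|x_1\|$.

The bound on $\|Z\|$ shows that update $m$ decreases $\|x_m\|^2$ by at least $c\gamma\sum_{i\in\mathbb S^{(m)}}D_iq_i^2$. Thus every update is nonexpansive, and $\|x_{M+1}\|^2\le(1-c_R\alpha M)\|x_1\|^2$. The contraction mapping theorem completes the proof. ∎

### A.3. Linearization and Gaussian Tools

From now on, $e_m=\widehat\theta^{(m-1)}-\theta$, $r$ and $v$ refer to the stable solution, and $D=\operatorname{diag}\{\psi'(r_i)\}$. Appendix A.2 gives $\|v\|\le\|r\|\le C\sqrt N$ and (A.5). It also gives $\|e_m\|\le\|e_1\|+\gamma\|\mathbb X\|\|v\|\le C$.

Stack the $e_m$ into $e\in\mathbb R^{Mp}$, and let $\iota_m$ embed $\mathbb R^p$ as block $m$. Define $(\Omega x)_m=(x_{m+1}-x_m)/\gamma$, with indices modulo $M$. Then (3.1) becomes
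$$\Omega e=Z^\top v,\qquad r=\mathcal E-Ze.$$

**Lemma 2.** *The inverse $G=(\Omega+Z^\top DZ)^{-1}$ exists. If $x=G(f+Z^\top g)$, then*
$$\sqrt N\max_m\|x_m\|+\|Zx\|\le C\Big(\|g\|+N^{-1/2}\sum_m\|f_m\|\Big).$$
*In particular, the blocks of $G$ and the matrix $H=ZGZ^\top$ satisfy*
$$\|G_{ml}\|\le C/N,\qquad\|ZG\iota_m\|+\|\iota_m^\top GZ^\top\|\le CN^{-1/2},\qquad\|H\|\le C.$$

*Proof.* Suppose $(\Omega+Z^\top DZ)x=f+Z^\top g$. Put $q=Zx$, $A_1=\|g\|+N^{-1/2}\sum_m\|f_m\|$ and $A_2=\|D^{1/2}q\|$. Summing the increments $x_{m+1}-x_m$ gives $\sqrt N\|x_m-x_1\|\le C(A_1+A_2)$. It also gives
$$q-\mathbb Xx_1=\gamma L(g-Dq)+\gamma\sum_k\big(1\{m>k\}\,\mathbb X_mf_k\big)_m,$$
and the right side has norm at most $C(A_1+A_2)$. By (A.5), we obtain $\sqrt N\max_m\|x_m\|+\|q\|\le C(A_1+A_2)$.

The cyclic shift is orthogonal, so $x^\top\Omega x=-\gamma\|\Omega x\|^2/2$. This yields the energy identity
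$$A_2^2=x^\top f+q^\top g+\frac\gamma2\|f+Z^\top g-Z^\top Dq\|^2.\tag{A.6}$$
Its right side is at most $CA_1(A_1+A_2)+\{CA_1+(1-c)A_2\}^2$. Hence $A_2\le CA_1$, which proves the bound. Taking $f=0$ and $g=0$ proves invertibility. ∎

*Derivatives.* By the implicit function theorem, $e$ and $G$ are continuously differentiable in $(\mathbb X,\mathcal E)$. With dots denoting a directional derivative,
$$\begin{gathered}\dot e=G\{\dot Z^\top v+Z^\top D(\dot{\mathcal E}-\dot Ze)\},\qquad\dot r=\dot{\mathcal E}-\dot Ze-Z\dot e,\\ \dot G=-G(\dot Z^\top DZ+Z^\top D\dot Z+Z^\top\dot DZ)G.\end{gathered}$$
Let $\|\dot{\mathbb X}\|_F^2+\|\dot{\mathcal E}\|^2=1$. Then $\sum_m\|(\dot Z^\top v)_m\|\le\|v\|$, $\|\dot Ze\|\le C$ and $\|\dot D\|_F\le K\|\dot r\|$. The block bound on $G$ gives $\|\iota_m^\top G\dot Z^\top\|_F+\|\dot ZG\iota_l\|_F\le C/N$. Lemma 2 therefore implies
$$\sqrt N\|\dot e_m\|+\|\dot r\|+N\|\dot G_{ml}\|_F\le C.\tag{A.7}$$
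For $i\in\mathbb S^{(m)}$, with $\mathbf 1_i$ the $i$th coordinate vector, the same formulas give
$$\frac{\partial e_m}{\partial X_i}=G_{mm}(v_iI-D_iX_ie_m^\top),\qquad\frac{\partial r}{\partial X_i}=-v_iZG\iota_m-(I-HD)\mathbf 1_ie_m^\top.\tag{A.8}$$
Their Frobenius norms are at most $CN^{-1/2}(1+|v_i|)$ and $C(1+|v_i|)$, respectively.

*Truncation.* We replace $\mathcal E$ by its projection onto the ball of radius $2\sigma\sqrt N$. This changes nothing with probability tending to one, and it changes each $\varepsilon_i$ by $o_2(1)$.

Let $\mathcal X$ be the set of designs that satisfy (A.2) for every cyclic rotation of the mini-batches. Put $\chi=\{1-\operatorname{dist}_F(\mathbb X,\mathcal X)\}_+$. Within Frobenius distance 2 of $\mathcal X$, the singular values in (A.2) change by at most 2, and $\|L\|$ changes by $O(\sqrt N)$. All preceding bounds thus remain valid there with adjusted constants.

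Whenever we integrate a statistic of the stable solution, we first multiply it by $\chi$, which makes it globally Lipschitz. These statistics and their derivatives are polynomially bounded on the support of $\chi$, and $P(\mathbb X\notin\mathcal X)\le e^{-cN}$. The terms caused by $1-\chi$ and $\nabla\chi$ are therefore exponentially small, and we omit them.

The truncation is invariant under $\mathbb X\mapsto-\mathbb X$, rotations of the mini-batches, and permutations within a mini-batch. In particular, the $v_i$ are identically distributed, so $Ev_i^2\le C$.

We use the Gaussian Poincaré inequality $\|f-Ef\|_{L^k}\le C\|\nabla f\|_{L^k}$ for $k=2,4$, and the next lemma. Part (a) is due to Bellec and Zhang (2021, 2023).

**Lemma 3.** *(a) If $X\sim N(0,\Gamma)$ and $f$ is a Lipschitz vector field with Jacobian $J$, then*
$$E\{X^\top f-\operatorname{tr}(\Gamma J)-X^\top Ef\}^2\le2\|\Gamma\|^2E\|J\|_F^2.$$
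*(b) Suppose a statistic $f$ satisfies $|f|\le C$, and its gradient in $(\mathbb X,\mathcal E)$ has norm at most $CN^{-1/2}$. Then $f=Ef+o_2(1)$.*

*Proof.* (a) For standard normal $z$, integration by parts gives $E(z^\top g-\operatorname{div}g)^2=E\|g\|^2+E\operatorname{tr}\{(\nabla g)^2\}$. Apply this to $g=\Gamma^{1/2}(f-Ef)$, and bound $E\|g\|^2$ by $E\|\nabla g\|_F^2$.

(b) The variance given the noise is $O(1/N)$, and the conditional mean is a $CN^{-1/2}$-Lipschitz function of the noise. Represent $\varepsilon_i$ as $F(\xi_i)$ with $\xi_i$ standard normal. Choose a Lipschitz function within $L^2$ distance $\eta$ of $F$. The Poincaré inequality then bounds the variance of the conditional mean by $C\eta^2+C_\eta/N$. Let $N\to\infty$ and then $\eta\to0$. ∎

By (A.7), part (b) applies to $\|\Sigma^{1/2}e_m\|$ and to $\operatorname{tr}(G_{ml}B)$ for nonrandom $B$ with $\|B\|\le C$. It also applies to $N^{-1}\sum_ic_iv_i^2$ and $N^{-1}\sum_ic_i\varphi(r_i)$, for bounded nonrandom $c_i$ and bounded Lipschitz $\varphi$.

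### A.4. The Limit Law with Approximate Parameters

Put $\delta_m=\operatorname{tr}(\Sigma G_{mm})$. In this subsection only, define
$$\delta=E\delta_m,\qquad s=E\|\Sigma^{1/2}e_m\|,$$
and compute $\tau,\nu,\kappa,\beta$ from this pair. By cyclic symmetry, the pair does not depend on $m$.

**Lemma 4.** *This pair lies in a compact set $\mathcal K$ as in Proposition 1 and satisfies $\beta\lambda_1\le2-c$. It solves (3.5) up to $o(1)$, and the conclusions of Theorem 2 hold with it.*

*Proof.* **Step 1: the range of the parameters.** Lemma 2 and $\|e_m\|\le C$ give $|\delta|+s\le C$. Apply (A.6) with $f=\iota_mX_0$ and $g=0$, and use $A_2\ge\|Dq\|$. The mini-batches other than $m$ contribute nonnegative amounts to $x^\top f$. Let $t$ be the norm of the part of $Dq$ in mini-batch $m$. On the event (A.1), the Cauchy–Schwarz inequality gives
$$X_0^\top G_{mm}X_0\ge t^2-\big(a_1t+a_2\sqrt{1+t^2}\big)^2\ge t^2-(a_1+a_2)\{a_1t^2+a_2(1+t^2)\}\ge-a_2.$$
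Average over $X_0$, using $\|G_{mm}\|\le C/N$ where (A.1) fails. Markov's inequality shows that $\delta_m\ge-a_2-1/N$ outside an event of probability $e^{-cN}$.

Thus $1+\delta\ge a_1+c$, which gives the compact set. By continuity, $\tau$ and $\nu$ lie in $[c,C]$. Finally, $\beta\lambda_1/2\le a_1^2/(1+\delta)\le a_1\le1-c_0$.

**Step 2: one residual.** Let $i\in\mathbb S^{(m)}$, and let $\tilde e$ be the expectation of $e_m$ over $X_i$ alone. Lemma 3(a) and (A.8) give
$$X_i^\top e_m=\delta_mv_i+X_i^\top\tilde e+O_2(N^{-1/2}).$$
The Poincaré inequality gives $\|\tilde e-e_m\|=O_2(N^{-1/2})$. Write $-X_i^\top\tilde e=\|\Sigma^{1/2}\tilde e\|\zeta_i$, where $\zeta_i$ is standard normal and independent of the noise and the other rows. By Lemma 3(b),
$$r_i+\delta_mv_i=\varepsilon_i+s\zeta_i+o_2(1).$$
Step 1 gives $|v_i|\le C|r_i+\delta_mv_i|$ outside an exponentially small event. Hence $v_i^2$ is uniformly integrable. Since $\delta_m-\delta$ is bounded and $o_2(1)$, we may replace $\delta_m$ by $\delta$ in the last display.

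Put $\varphi=\psi'/(1+\delta\psi')$. Then $v_i=\Psi_\delta(r_i+\delta v_i)$ and $\varphi(r_i)=\Psi_\delta'(r_i+\delta v_i)$. Both $\Psi_\delta$ and $\Psi_\delta'$ are $C$-Lipschitz, so
$$Ev_i^2=\nu+o(1),\qquad E\varphi(r_i)=\tau+o(1).\tag{A.9}$$

**Step 3: quadratic forms and the first equation.** Let $B$ be a nonrandom matrix and $h$ a nonrandom vector, both of norm at most $C$. For $i\in\mathbb S^{(m)}$, put $y=BX_i+\sqrt Nh$, $f=G_{ml}y$ and $Q=X_i^\top f$. Then $\|f\|\le CN^{-1/2}$ and $|Q|\le C$, and the vector $q=ZG\iota_ly$ has norm at most $C$. The formula for $\dot G$ gives
$$\frac{\partial f}{\partial X_i}=G_{ml}B-D_iQ\,G_{mm}-D_iG_{mm}X_if^\top-\iota_m^\top GZ^\top\operatorname{diag}\{\psi''(r_j)q_j\}\frac{\partial r}{\partial X_i}.$$
The first two terms have Frobenius norm at most $CN^{-1/2}$. The last two have nuclear norm at most $CN^{-1/2}(1+|v_i|)$, by Lemma 2 and (A.8). Lemma 3(a) therefore gives
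$$(1+\delta_mD_i)Q=\operatorname{tr}(\Sigma G_{ml}B)+O_2(N^{-1/2}).$$
Since $1+\delta D_i\ge c$, Lemma 3(b) turns this into
$$X_i^\top G_{ml}(BX_i+\sqrt Nh)=\frac{E\operatorname{tr}(\Sigma G_{ml}B)}{1+\delta D_i}+o_2(1).\tag{A.10}$$

In particular, $H_{ii}=\delta/(1+\delta D_i)+o_2(1)$. Consequently the bounded variables
$$U_i=\partial v_i/\partial Y_i=D_i-D_i^2H_{ii}$$
equal $\varphi(r_i)+o_2(1)$. For bounded nonrandom $c_i$, (A.9) and Lemma 3(b) now give
$$N^{-1}\sum_ic_i(U_i-\tau)=o_4(1),\qquad N^{-1}\sum_ic_i(v_i^2-\nu)=o_2(1).\tag{A.11}$$
The first convergence holds in $L^4$ because the average is bounded.

Let $\bar G=(\Omega+n\tau I_M\otimes\Sigma)^{-1}$. Its blocks are $\gamma\Delta^k(I-\Delta^M)^{-1}$ with $0\le k<M$. Step 1 gives $\|\Delta\|\le1-c\alpha$, so $\|\bar G_{lm}\|\le C/N$. With $m=m(i)$, the resolvent identity yields
$$\delta_l-\operatorname{tr}(\Sigma\bar G_{ll})=\sum_i\big\{\tau\operatorname{tr}(\Sigma G_{ml}\Sigma\bar G_{lm})-D_iX_i^\top G_{ml}\Sigma\bar G_{lm}X_i\big\}.$$
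By (A.9) and (A.10) with $B=N\Sigma\bar G_{lm}$, each summand has expectation $o(1/N)$. Also $\operatorname{tr}(\Sigma\bar G_{ll})=d_1(\beta)/(N\tau)$. This proves the first equation in (3.5) up to $o(1)$.

**Step 4: moments of linear functionals.** Replacing $\mathbb X$ by $-\mathbb X$ replaces $e$ by $-e$. Thus $e$ has mean zero given the noise. For a nonrandom unit vector $h$ and $k\le l$, we claim that
$$h^\top e_m=O_4(N^{-1/2}),\qquad h^\top(e_l-e_k)=O_2\big(N^{-1/2}\{(l-k)/M\}^{1/2}\big).\tag{A.12}$$
The first bound follows from (A.7) and the Poincaré inequality. For the second, let $I$ be the union of mini-batches $k,\dots,l-1$. Then $h^\top(e_l-e_k)=\gamma\sum_{i\in I}h^\top X_iv_i$. Its gradient in $\mathbb X$ has norm at most $\gamma(\|v_I\|+C\|\mathbb X_Ih\|)=O_2(\gamma|I|^{1/2})$, and the Poincaré inequality applies again.

**Step 5: a conditionally Gaussian approximation.** Let $T=u^\top(\widehat\theta_w-\theta)$ and $b=\bar G^\top\sum_mw_m\iota_{m+1}u$. The bound on $\bar G$ and the linear equation defining $b$ give
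$$\|b_m\|\le C/N,\qquad\sum_m\|b_{m+1}-b_m\|\le C/N.$$
With $m=m(i)$, put $\sigma_i=\|\Sigma^{1/2}b_m\|$, $z_i=b_m^\top X_i/\sigma_i$ and $h_i=\Sigma b_m/\sigma_i$. If $b_m=0$, replace $b_m/\sigma_i$ by any fixed vector of unit $\Sigma$-norm. Then $X_i=X_i^\perp+z_ih_i$, where $z\sim N(0,I_N)$ is independent of all $X_i^\perp$ and of the noise. Since $\Omega e=Z^\top v$,
$$T=b^\top(\Omega+n\tau I_M\otimes\Sigma)e=\sum_i\sigma_iz_iv_i+\tau\sum_ib_m^\top\Sigma e_m.$$

By (A.8),
$$\partial v/\partial z_i=-v_iDZG\iota_mh_i-(D-DHD)\mathbf 1_i\,h_i^\top e_m.$$
Lemma 2 and (A.12) imply $E\|\partial v/\partial z\|_F^2\le C$. Let $\tilde v$ be the expectation of $v$ over $z$, so that $E\|v-\tilde v\|^2\le C$. Applying Lemma 3(a) to the field $z\mapsto(\sigma_iv_i)_i$ gives
$$T=\sum_i\sigma_iz_i\tilde v_i-Q_1-Q_2+O_2(1/N),$$
where
$$Q_1=\sum_iv_iD_iX_i^\top G_{mm}\Sigma b_m,\qquad Q_2=\sum_i(U_i-\tau)\,b_m^\top\Sigma e_m.$$

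Equation (A.10) with $B=0$ and $h=N\Sigma b_m$ shows that $X_i^\top G_{mm}\Sigma b_m=o_2(N^{-3/2})$. As $\|v\|\le C\sqrt N$, the Cauchy–Schwarz inequality gives $Q_1=o_2(N^{-1/2})$.

For $Q_2$, fix $\eta\in(0,1)$. The bound on the variation of $b$ lets us split $\{1,\dots,M\}$ into at most $C/\eta$ intervals, within each of which $N\|b_l-b_k\|\le\eta$ and $|l-k|\le\eta M$. On each interval, replace $b_m^\top\Sigma e_m$ by its first value. By (A.12), this changes $Q_2$ by $O_2(\sqrt{\eta/N})$. Each interval then contributes $o_4(N)\,O_4(N^{-3/2})=o_2(N^{-1/2})$, by (A.11) and (A.12). Letting $N\to\infty$ and then $\eta\to0$ gives $Q_2=o_2(N^{-1/2})$. We have proved that
$$T=\sum_i\sigma_iz_i\tilde v_i+o_2(N^{-1/2}).\tag{A.13}$$

**Step 6: conclusion.** Given the $X_i^\perp$ and the noise, the sum in (A.13) is centered normal with variance $\sum_i\sigma_i^2\tilde v_i^2$. By (A.11) and $E\|v-\tilde v\|^2\le C$, this variance equals $\nu\sum_i\sigma_i^2+o_1(1/N)$. The discrete Fourier transform diagonalizes $\Omega$, and Parseval's identity gives
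$$\sum_i\sigma_i^2=n\sum_mb_m^\top\Sigma b_m=\frac{u^\top V_w(\beta)u}{N\tau^2}\ge\frac cN.$$
This proves (3.6). It also proves $N\,ET^2=\kappa u^\top V_w(\beta)u+o(1)$, uniformly in $u$.

Take $w$ to be a point mass, and sum over the eigenvectors of $\Sigma$ with weights $\lambda_j$. We obtain $E\|\Sigma^{1/2}e_m\|^2=\kappa d_2(\beta)/N+o(1)$. Since $\|\Sigma^{1/2}e_m\|=s+o_2(1)$, both the second equation in (3.5), up to $o(1)$, and the claim about the error norm follow.

Finally, (A.11) gives $\widehat\tau-\tau\to_p0$ and $\widehat\nu-\nu\to_p0$. The ratio $u^\top\Sigma^{-1}u/u^\top(\mathbb X^\top\mathbb X)^{-1}u$ has the $\chi^2_{N-p+1}$ distribution. Thus (3.7) follows from (3.6). ∎

### A.5. Proofs of Proposition 1 and Theorem 2

**Lemma 5.** *The system (3.5) has at most one admissible solution. Suppose two sequences of admissible pairs stay in a fixed compact subset of $(-1,\infty)\times[0,\infty)$, and both solve (3.5) up to $o(1)$. Then their difference tends to zero.*

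*Proof.* We prove the second claim. The first follows from the same argument with all errors equal to zero.

Index the two pairs by $k=1,2$. Write $\langle\cdot\rangle=N^{-1}\sum_{j,\omega}$, and put $\mu=(\omega-1)/(\alpha\lambda_j)$ and $\phi_k=1/(\mu+\tau_k)$. Then
$$\delta_k=\langle\phi_k\rangle+o(1),\qquad s_k^2=\nu_k\langle|\phi_k|^2\rangle+o(1),\qquad\operatorname{Re}\mu=-\alpha\lambda_j|\mu|^2/2.$$
Let $(g_1,g_2)$ be centered normal and independent of $\varepsilon_1$, with variances $s_k^2$ and covariance $t$. In this proof, put $v_k=\Psi_{\delta_k}(\varepsilon_1+g_k)$ and $r_k=\varepsilon_1+g_k-\delta_kv_k$, so that $v_k=\psi(r_k)$.

The function $t\mapsto E(v_1v_2)\langle\phi_1\bar\phi_2\rangle$ is real and continuous. By the Cauchy–Schwarz inequality, its modulus is at most $s_1s_2+o(1)$. Clip it to $[-s_1s_2,s_1s_2]$, and choose $t$ to be a fixed point of the clipped function. Then
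$$E(g_kg_l)=E(v_kv_l)\langle\phi_k\bar\phi_l\rangle+o(1)\quad\text{for }k,l\in\{1,2\}.\tag{A.14}$$
Gaussian integration by parts gives $E(v_kg_l)=\tau_kE(g_kg_l)$. Since $\tau_k\phi_k-1=-\mu\phi_k$, we obtain
$$E\{v_k(r_l-\varepsilon_1)\}=-E(v_kv_l)\langle\mu\phi_k\bar\phi_l\rangle+o(1).$$
Summing with signs $(-1)^{k+l}$ and taking real parts yields
$$E(v_1-v_2)(r_1-r_2)=\frac\alpha2\Big\langle\lambda_jE\big|(v_1-v_2)-(\tau_1v_1\phi_1-\tau_2v_2\phi_2)\big|^2\Big\rangle+o(1).$$

We have $\langle\lambda_j\rangle=\operatorname{tr}(\Sigma)/n$. By (A.14),
$$\big\langle E|\tau_1v_1\phi_1-\tau_2v_2\phi_2|^2\big\rangle=E(\tau_1g_1-\tau_2g_2)^2+o(1)\le E(v_1-v_2)^2+o(1).$$
The inequality holds because $\tau_1g_1-\tau_2g_2$ is the orthogonal projection of $v_1-v_2$ onto the span of $g_1$ and $g_2$. Using $\psi'\le1$ and Minkowski's inequality, we conclude that
$$E(v_1-v_2)^2\le E(v_1-v_2)(r_1-r_2)\le\frac\alpha2\Big\{\sqrt{\operatorname{tr}(\Sigma)/n}+\sqrt{\lambda_1}\Big\}^2E(v_1-v_2)^2+o(1).$$
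Condition (C3) now forces $E(v_1-v_2)^2\to0$.

This expectation is a continuous function of $(\delta_1,s_1,\delta_2,s_2,t)$ that does not otherwise depend on $N$. At any limit point, therefore, $v_1=v_2$ almost surely. Then $r_1=r_2$, so $g_1-g_2=(\delta_1-\delta_2)v_1$. Given $(g_1,g_2)$, the variable $v_1$ is a strictly increasing function of the nondegenerate $\varepsilon_1$. Hence $\delta_1=\delta_2$ and $g_1=g_2$, which gives $s_1=s_2$. ∎

*Proof of Proposition 1.* Uniqueness is part of Lemma 5. For existence, fix the problem and consider, for $k\ge1$, the problem with sizes $(kN,kn,kp)$, covariance $I_k\otimes\Sigma$, and the same $M$ and $\alpha$. These problems satisfy (C1)–(C3) with the same $K$, and they all have the same system (3.5). By Lemma 4, they provide pairs in $\mathcal K$ with $\beta\lambda_1\le2-c$ whose errors in (3.5) vanish as $k\to\infty$. Any limit point is an exact solution with the stated properties. ∎

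*Proof of Theorem 2.* By Lemma 5, the pair in Lemma 4 differs from the exact solution by $o(1)$. The corresponding values of $\tau$, $\kappa$ and $\beta$ therefore have ratios tending to one. For both pairs,
$$|\omega-1+\beta\lambda_j|\ge1-|1-\beta\lambda_j|\ge c\alpha.\tag{A.15}$$
Hence the eigenvalues of every term in (3.2) change by a factor $1+o(1)$, uniformly in $j$ and $\omega$. The conclusions of Lemma 4 thus transfer to the exact solution. ∎

### A.6. Proof of Theorem 3

*Part 1.* The term $\omega=1$ in (3.2) is $\Sigma^{-1}$. Every other term is positive definite unless $\widehat w(\omega)=0$. They all vanish exactly when the weights are equal.

*Part 2.* By (A.15), $\beta\asymp\alpha$ and the triangle inequality, $|\omega-1+\beta\lambda_j|\asymp\alpha+|\omega-1|$. For $\omega\ne1$ we have $|\omega-1|\ge4/M\ge4\alpha/K$. Therefore, uniformly in $j$,
$$\sum_{\omega\ne1}\Big|\frac{\beta\lambda_j}{\omega-1+\beta\lambda_j}\Big|^2\asymp\alpha^2\sum_{\omega\ne1}|\omega-1|^{-2}\asymp(\alpha M)^2.$$
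It follows that
$$d_2-p\asymp p(\alpha M)^2,\qquad\frac{u^\top V(\beta)u}{u^\top\Sigma^{-1}u}-1\asymp(\alpha M)^2.\tag{A.16}$$
For real $x$, the real part of $x/(\omega-1+x)$ is $x(x-|\omega-1|^2/2)/|\omega-1+x|^2$. This gives $|d_1-p|\le Cp\,\alpha M$.

If $\alpha p/n=\alpha Mp/N\to0$, the pair $(\delta,s)$ thus solves the system for $M=1$ up to $o(1)$. Lemma 5, applied with $M=1$ and a small learning rate, gives $\kappa/\kappa_0\to1$. This proves that $\bar\theta$ is efficient. The claim about $\widehat\theta^{(m)}$ then follows from (A.16).

*Part 3.* By (4.1) and (A.16),
$$\kappa/\kappa_0-1=\frac{d_2-p}{N-d_2}\ge c\,\frac pN(\alpha M)^2\ge c(\alpha p/n)^2.$$
Together with parts 1 and 2, this proves the claim.

*Part 4.* Use the setting of Case 2, with $p/N\le10^{-4}$ held constant. Conditions (C1)–(C3) hold for large $N$ with a suitable $K$, and $0<\beta<1$. The closed forms (3.3) and (3.4), with $M=N$ and $p\beta=\tau$, give
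$$0\le d_1\le p\le d_2,\qquad d_2\ge N\tau/2,\qquad d_2-d_1=N\tau\,\frac{1-(1-\beta)^{M-1}}{(2-\beta)\{1-(1-\beta)^M\}}\le N\tau.$$
Since $\nu\le1$, the system (3.5) implies
$$s^2\tau\ge\nu/2,\qquad s^2\tau-\delta\nu\le1,\qquad\delta^2\nu\le s^2p/N.$$

Let $v=\Psi_\delta(\varepsilon_1+s\zeta)$ and $r=\varepsilon_1+s\zeta-\delta v$. Then $E(vr)=E(v\varepsilon_1)+s^2\tau-\delta\nu\le A+1$. As $x\tanh x\ge|x|-1$, we get $E|r|\le A+2$. The identity $s\zeta=r+\delta v-\varepsilon_1$ then gives $s\sqrt{2/\pi}\le2A+2+s/100$, so $s\le4A$.

Consequently $E(\delta v)^2\le(A/25)^2$. Since $P(|\varepsilon_1+s\zeta|\ge A)\ge1/2$, Chebyshev's inequality gives $P(|r|\ge A/2)\ge0.49$. Hence $\nu\ge0.49\tanh^2(1)>1/4$, and
$$\kappa=\nu/\tau^2\le4s^4/\nu\le4096A^4.$$

For $M=1$ and fixed $A$, the system depends only on $p/N$. By Proposition 1 and (3.5), its solution tends to $(0,0)$ as $p/N\to0$. Therefore $\kappa_0\to\sinh^2\!A\cosh^2\!A$. Choosing $A$ large and then $p/N$ small makes $\kappa/\kappa_0<\eta$. ∎

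## REFERENCES

Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv preprint.

Bellec, P. C. and Shen, Y. (2022). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. *Conference on Learning Theory*.

Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electronic Journal of Statistics*, 16.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49.

Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Annals of Statistics*, 51.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

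De Sa, C., Ahle, T. D., Bulatov, Y. and Ré, C. (2026). Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 166.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110.

Emmanouilidis, K., Vlatakis-Gkaragkounis, E.-V. and Vidal, R. (2026). Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373.

Fan, Z. and Wang, L. (2026). High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

Gao, Y., Zhu, X., Qi, H., Li, G., Zhang, R. and Wang, H. (2023). An asymptotic analysis of random partition based minibatch momentum methods for linear regression models. *Journal of Computational and Graphical Statistics*, 32. See also arXiv:2111.01507.

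Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50.

Kleinberg, R., Li, Y. and Yuan, Y. (2018). An alternative view: when does SGD escape local minima? *International Conference on Machine Learning*.

Lok, J., Sonthalia, R. and Rebrova, E. (2024). Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression. arXiv:2406.03696.

Oswald, P. and Zhou, W. (2015). Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra and its Applications*, 478.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30.

Qi, H., Huang, D., Zhu, Y., Huang, D. and Wang, H. (2023). Mini-batch gradient descent with buffer. arXiv:2312.08728.

Qi, H., Wang, F. and Wang, H. (2023). Statistical analysis of fixed mini-batch gradient descent estimator. *Journal of Computational and Graphical Statistics*, 32, 1348–1360.

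van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yang, Z., Miao, Y. and Bordelon, B. (2026). A scaling theory of multi-epoch pretraining: late-time overfitting and ensembling. arXiv:2611.03590.

Ying, B., Yuan, K., Vlaski, S. and Sayed, A. H. (2018). Stochastic learning under random reshuffling with constant step-sizes. arXiv:1803.07964.
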